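\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\Ser}{\mathrm{Ser}}
\newcommand{\Om}{\Omega^{\min}}
\allowdisplaybreaks

\title{Competitive Analysis of Waiting Times in Polling Systems:\\
Thresholds for Setup Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polling policies are judged by the waiting times they produce, and a
competitive ratio for total completion time does not control these. We study a
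non-preemptive polling system with $k$ queues, arbitrary arrivals and
processing times, and setup times that form a metric with largest value $\tau$.
The objective is the mean waiting time, weighted by processing time. We ask by
what factor the setups of an online policy must be shortened, with no increase
in processing speed, for it to compete with a schedule that knows the future.
For deterministic policies the answer is exactly $k-1$, in every metric. At this
factor an exhaustive policy with static routing is within an additive $4\tau$
of the optimum. Below it no finite competitive ratio is possible, even for
identical jobs. For randomized policies against an oblivious adversary, with
equal setup times, the threshold is $\Theta(\log k)$, and the optimum is matched
in expectation up to an additive $\tau/8$. For general metrics of aspect ratio
$\Lambda$, a randomized policy, not computationally efficient, matches the
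optimum up to a metric-dependent additive term at factor
$O(\log k\,\log(k\Lambda))$. This order is optimal in the worst case when
$\Lambda$ is polynomial in $k$. For the unweighted mean waiting time with
processing times within a factor $\gamma$, the optimal deterministic
competitive ratio is exactly $\gamma$ at factors of at least $k-1$, and is
infinite otherwise.
\end{abstract}

\section{Introduction}

A machine that makes several product families loses time at every changeover.
A planner who knew all future orders could place the changeovers where they do
the least harm. In practice the orders are not known, but there is another
remedy: the changeovers themselves can be made shorter. This paper asks how much
setup reduction makes up for not knowing the future.

Xu and Gautam \cite{XG} proposed to evaluate polling policies on arbitrary
inputs against the offline optimum. They obtained competitive ratios for total
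completion time for the standard policies of the queueing literature. That
literature is mainly concerned with waiting time, and the two objectives behave
very differently. Total completion time contains the sum of all release dates,
which dominates on a long input. A policy can therefore have an excellent ratio
for completion time while its jobs wait arbitrarily longer than necessary.

The difficulty with waiting time is that a mistake can be permanent. An
unnecessary setup adds to the backlog, and while work arrives as fast as it can
be processed, this backlog does not shrink. We show that such mistakes cannot be
avoided unless setups are shortened by a certain factor, and that with a large
enough factor their entire cost is an additive constant. For deterministic
policies the factor is exactly $k-1$, where $k$ is the number of queues. With
equal setup times, randomization lowers it to order $\log k$.

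\subsection{Problem Statement}

One server attends $k\ge2$ queues. An instance $I$ is a finite set of jobs. Job
$j$ has a queue, a release date $r_j\ge0$ and a processing time $p_j>0$, all
revealed at time $r_j$. Jobs released at time $t$ are visible to decisions made
at $t$. Switching from queue $a$ to queue $b$ requires a setup of \emph{length}
$\tau(a,b)$, and these lengths form a metric. We write $\tau$ and $\delta$ for
the largest and smallest length between distinct queues, and
$\Lambda=\tau/\delta$. The system of \cite{XG} has \emph{equal setups}, that is,
$\Lambda=1$.

The server starts at queue 1. It may idle, and it may set up an empty queue.
Jobs and setups are not interrupted. The waiting time $w_j$ of job $j$ runs from
$r_j$ to the start of its service. With $P=\sum_jp_j$, our objective is
\[
W=\frac1P\sum_jp_jw_j .
\]
This is the sample-path form of the load-weighted mean waiting time in the
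pseudo-conservation law \cite{BG}. For identical jobs it is the ordinary mean
waiting time. The ordinary mean for unequal jobs is treated in
Corollary~\ref{cor:gamma}.

\subsection{Preliminaries}

\subsubsection*{Setup Reduction and Competitive Ratios}

An online policy has \emph{reduction factor} $s>0$ if its setup from $a$ to $b$
takes time $\tau(a,b)/s$. Its processing times are unchanged. The benchmark
$W^*(I)$ is the optimum over offline schedules whose setups take the full time
$\tau(a,b)$. A policy is \emph{$\rho$-competitive} if there is a constant
$\beta$, independent of the instance, such that
\[
\E\,W(I)\le\rho\,W^*(I)+\beta\qquad\text{for all }I .
\]
It is \emph{competitive} if this holds for some finite $\rho$. The expectation
is over the policy's random choices, and the instance is fixed in advance (an
oblivious adversary). The additive term is unavoidable, since an offline server
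can finish a setup just as a job arrives. The \emph{threshold} of a class of
policies is the infimum of the factors $s$ at which it contains a competitive
policy.

\subsubsection*{Workload, Lost Time and Lag}

We always compare an online schedule with a fixed offline schedule for the same
instance, using the notation in Table~\ref{tab:notation}. We also write
$z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$ and $H_k=\sum_{i=1}^k1/i$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{10cm}|}
\hline
Notation & Meaning\\
\hline\hline
$A_i(t)$ & Work released at queue $i$ in $[0,t]$\\ \hline
$X_i(t)$, $Y_i(t)$ & Work done at queue $i$ by time $t$, online and offline\\ \hline
$x_i=A_i-X_i$ & Online workload of queue $i$\\ \hline
$d_i=X_i-Y_i$ & Lead of the online schedule at queue $i$\\ \hline
$V(t)$, $V^*(t)$ & Total workload, online and offline\\ \hline
$U(t)$, $U^*(t)$ & Lost time (setups and idling) in $[0,t]$, online and offline\\ \hline
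$\Delta=U-U^*$ & Lag of the online schedule\\ \hline
\end{tabular}
\caption{Notations}\label{tab:notation}
\end{table}

Since $U(t)=t-\sum_iX_i(t)$, $U^*(t)=t-\sum_iY_i(t)$ and $Y_i\le A_i$, we have
\begin{equation}\label{eq:basic}
\Delta=V-V^*=-\sum_id_i,\qquad d_i\ge-x_i .
\end{equation}
In particular, the lead at an empty online queue is nonnegative. Job $j$
contributes $p_jw_j+p_j^2/2$ to the integral of the workload, so
\begin{equation}\label{eq:area}
\int_0^\infty V(t)\,dt=PW+\frac12\sum_jp_j^2 ,
\end{equation}
and likewise offline. Finally, by the triangle inequality, between serving $a$
and later serving $b$ the offline server loses at least $\tau(a,b)$, and the
online server loses at least $\tau(a,b)/s$.

\subsection{Related Work}

The closest work is \cite{XG}. For equal setups and
$p_{\max}\le\gamma p_{\min}$, it shows that cyclic exhaustive and gated policies
have ratio $\max\{\frac{k+1}k\gamma,k+1\}$ for total completion time. Constant
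ratios for completion time in related routing problems can be found in
\cite{BKL}. For maximum flow time with setups, Divakaran and Saks \cite{DS} give
a constant ratio. M\"acker et al.\ \cite{MMMR} study the non-clairvoyant version
of that problem, and their analysis, like ours, compares the time lost by two
schedules. These results do not compare mean waiting times.

In the queueing literature, Levy, Sidi and Boxma \cite{LSB} show on sample paths
that exhaustive service minimizes the workload among non-idling disciplines with
the same visit order. Liu, Nain and Towsley \cite{LNT} identify optimal policies
for symmetric stochastic systems, and Hu, Dong and Perry \cite{HDP} prove
asymptotic optimality for large switchover times. Our benchmark is free to
choose its visit order and to idle, with full knowledge of the input.

Comparing a faster online server with a slower offline one is due to
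Kalyanasundaram and Pruhs \cite{KP}. We accelerate only the setups. Broadcast
scheduling resembles polling with equal setups and no processing times, and
there speed $1+\epsilon$ gives a constant ratio for mean flow time \cite{IM}. In
online service with delay \cite{AGGP} and in reordering buffers \cite{RSW,EW},
a switch has a cost but uses none of the server's time.

We borrow several tools from server problems. Our static routing rule is a
variant of the balance algorithm \cite{MMS}. Our random search uses the idea of
the marking algorithm \cite{BLS,Fiat}. For general metrics we use work functions
\cite{BLS}, tree embeddings \cite{FRT}, and the task system algorithm of Coester
and Lee \cite{CL}, which builds on \cite{BCLL}. The numerical lower bounds come
from \cite{MMS,Fiat,BCR} by a reduction. That reduction ends with the standard
device of freezing a backlog by a long stream of jobs.

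This paper makes four contributions. (1) We show that a competitive polling
policy with factor $s$ yields an $s$-competitive algorithm for $k-1$ servers on
$k$ points (Theorem~\ref{thm:lower}). (2) We determine the deterministic
threshold, $k-1$, in every metric (Theorem~\ref{thm:det}). (3) We show that the
randomized threshold for equal setups is $\Theta(\log k)$
(Theorem~\ref{thm:equal}). The main new tool is Lemma~\ref{lem:sweep}, which
removes the advantage that an offline server gains by storing its backlog in
well-chosen queues. (4) We extend the randomized result to general metrics
(Theorem~\ref{thm:metric}). Section~\ref{sec:general} contains results that hold
for all policies. Section~\ref{sec:static} treats static routing,
Section~\ref{sec:random} treats randomized policies based on workloads, and
Section~\ref{sec:end} concludes.

\section{General Results}\label{sec:general}

We begin with lower bounds. In the \emph{evader problem}, an evader starts at
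point $e_0=1$ of a $k$-point metric. After request $b_m$ it must choose a point
$e_m\ne b_m$ and pay $\tau(e_{m-1},e_m)$. An online evader is $s$-competitive if
its expected cost is at most $s$ times the offline optimum plus a constant. This
is the problem of $k-1$ servers on $k$ points, with the evader at the uncovered
point. The following bounds are known.

\begin{fact}\label{fact:evader}
Suppose that an $s$-competitive evader exists. If it is deterministic, then
$s\ge k-1$ \cite{MMS}. If it is randomized, then $s\ge H_{k-1}$ in the uniform
metric \cite{Fiat}, $s=\Omega(\log k)$ in every metric, and
$s=\Omega(\log^2k)$ in an infinite family of shortest-path metrics of unweighted
graphs \cite{BCR}.
\end{fact}

\begin{thm}\label{thm:lower}
If a polling policy with factor $s$ is competitive on instances with $p_j=1$ for
all $j$, then there is an $s$-competitive evader in the same metric. The evader
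is deterministic if the policy is. Hence $s$ satisfies the bounds of
Fact~\ref{fact:evader}.
\end{thm}

\begin{proof}
Given requests $b_1,\dots,b_M$, divide time into steps $[t_{m-1},t_m)$ with
$t_0=0$. The length of step $m$ is $\lceil2\tau/s\rceil$ plus the number of jobs
released before $t_{m-1}$. At each integer time in step $m$, release one unit
job at every queue except $b_m$.

On request $b_m$, the evader simulates the policy through step $m$. If the
policy serves a queue other than $b_m$ during the step, the evader takes such a
queue as $e_m$, and we mark one instant of this service. Otherwise we call the
step \emph{exceptional}, and $e_m$ is any point other than $b_m$. In an
exceptional step the policy serves only jobs released earlier, so it loses at
least $2\tau/s$.

Mark time $0$ as well. Consider the interval between two consecutive marks, or
from the last mark to $t_M$. If it contains $j\ge1$ exceptional steps, the evader
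pays at most $(j+1)\tau\le2j\tau$ for the corresponding moves, and the policy
loses at least $2j\tau/s$. If it contains none, the evader makes at most one
move, and the policy travels between the same two queues. Therefore
\begin{equation}\label{eq:evader}
\text{cost of the evader}\le s\,U(t_M).
\end{equation}

Let $e_1^*,\dots,e_M^*$ be an optimal offline evader, of cost $\opt$. Consider
the offline schedule that, for $m=1,\dots,M$, goes to $e_m^*$ and serves in
order the jobs released there in step $m$. It never has to idle, because each of
these jobs starts at its release date plus the setup time spent so far. The
schedule then clears all remaining jobs and returns to queue 1, using at most
$k$ further setups. It finishes at a time $T\ge t_M$ with
$U^*(T)\le\opt+k\tau$.

Now append $N$ unit jobs at queue 1, released at $T,T+1,\dots,T+N-1$. The offline
schedule serves them on arrival, so $W^*\to0$ as $N\to\infty$. These jobs do not
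affect $U(t_M)$, and throughout $[T,T+N]$ we have
$V\ge\Delta\ge U(t_M)-\opt-k\tau$. By \eqref{eq:area},
\[
\liminf_{N\to\infty}\E\,W\ge\E\,U(t_M)-\opt-k\tau-\tfrac12 .
\]
The left side is at most the additive constant $\beta$ of the policy. By
\eqref{eq:evader}, the expected cost of the evader is at most
$s\cdot\opt+s(k\tau+\beta+\frac12)$.
\end{proof}

Since $H_2=3/2$, a system with equal setups and at least three queues has no
competitive policy at $s=1$, even with randomization.

For upper bounds we use the following lemma.

\begin{lem}\label{lem:transfer}
Compare a policy that serves every job with an optimal offline schedule. Then
\begin{equation}\label{eq:transfer}
P(W-W^*)=\int_{\text{offline server serves}}\Delta(t)\,dt
+\int_{\text{online server does not serve}}\Delta(t)\,dt .
\end{equation}
If $\E\Delta(t)\le\beta_1$ for all $t$, the first integral has expectation at
most $\beta_1P$. If the online server loses at most $\beta_2$ while any one job
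waits, the second integral is at most $\beta_2P$.
\end{lem}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:area}, $P(W-W^*)=\int_0^\infty\Delta\,dt$. The
function $\Delta$ is Lipschitz, and it vanishes at time $0$ and after both
schedules finish. Thus $\int\Delta\Delta'\,dt=0$. Almost everywhere, $\Delta'$ is
the indicator of offline service minus the indicator of online service. So
$\Delta$ has the same integral over the two sets of service times, which gives
\eqref{eq:transfer}. The first integral is over a deterministic set of measure
$P$. In the second, use $\Delta\le V$. Job $j$ contributes at most $p_j\beta_2$
to the integral of $V$ over the lost time.
\end{proof}

\section{Scheduling Policies with Static Routing}\label{sec:static}

We now match the deterministic lower bound with Algorithm~\ref{alg:det}. Its
visit order depends only on the metric, and it does not need to know processing
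times. With equal setups the labels assigned are nondecreasing in time, so the
least recently visited queue always has a smallest label. If ties are broken in
its favor, the policy is the usual cyclic exhaustive policy.

\begin{algorithm}[ht]
Give every queue $q$ the label $h_q=0$. Repeat the following, where $a$ is the
current queue.
\begin{enumerate}
\item Serve $a$ until it is empty.
\item Choose $b\ne a$ minimizing $h_b+\tau(a,b)$, and set
$h_a\leftarrow h_b+\tau(a,b)$.
\item Set up $b$, whether or not it is empty.
\end{enumerate}
\caption{Balanced Exhaustive Service}\label{alg:det}
\end{algorithm}

\begin{thm}\label{thm:det}
Let $s\ge k-1$. In every metric and on every instance, Algorithm~\ref{alg:det}
satisfies $V(t)\le V^*(t)+2\tau$ for all $t$ and every offline schedule, and
\[
W\le W^*+4\tau .
\]
Hence the deterministic threshold is exactly $k-1$.
\end{thm}

\begin{proof}
We may assume $s=k-1$. Otherwise, scale the metric by $(k-1)/s$. This preserves
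the visit order, and offline schedules remain feasible by inserting idle time.

We first record two properties of the labels. The inequalities
$|h_a-h_q|\le\tau(a,q)$ hold initially. If they hold before an update, then the
update does not decrease $h_a$, and its new value is at most $h_q+\tau(a,q)$ for
every $q\neq a$. So they always hold. Next, consider the sum of the labels of
the $k-1$ queues other than the current one. A move from $a$ to $b$ replaces the
term $h_b$ by the new $h_a$, and so increases the sum by $\tau(a,b)$. The server
loses $\tau(a,b)/(k-1)$ in this move. Thus $U(t)$ is the average of these $k-1$
labels when the server is at a queue, and it lies between two such averages
during a setup. It follows that
\begin{equation}\label{eq:labels}
|U(t)-h_q|\le\tau\qquad\text{for every $q$ at every time $t$.}
\end{equation}

Fix an offline schedule, and define
\[
\phi_q(t)=\sup\{u\ge0:Y_q(u)\le X_q(t)\}.
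\]
This is the time at which the offline server overtakes the present online
progress at $q$. It is nondecreasing in $t$. If it is finite, the offline server
serves $q$ immediately after it. With $U^*(\infty)=\infty$, we claim that at all
times
\begin{equation}\label{eq:invariant}
h_q\le U^*(\phi_q(t))+\tau\qquad\text{for every }q .
\end{equation}
This holds initially, and only an update can violate it. Suppose $h_a$ is
updated at time $t$. Queue $a$ is empty, so $d_a(t)\ge0$ and $\phi_a(t)\ge t$. We
may assume $\phi_a(t)<\infty$.

If $\Delta(t)\le0$, the new label is at most
\[
\min_{b\ne a}h_b+\tau\le U(t)+\tau\le U^*(t)+\tau\le U^*(\phi_a(t))+\tau .
\]
If $\Delta(t)>0$, then by \eqref{eq:basic} some queue $g\ne a$ has $d_g(t)<0$, so
that $\phi_g(t)<t\le\phi_a(t)$. The offline server serves $g$ just after
$\phi_g(t)$ and serves $a$ just after $\phi_a(t)$. It therefore loses at least
$\tau(g,a)$ between these times, and the new label is at most
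\[
h_g+\tau(a,g)\le U^*(\phi_g(t))+\tau+\tau(g,a)\le U^*(\phi_a(t))+\tau .
\]
This proves \eqref{eq:invariant}.

Whenever $\Delta(t)>0$, some $g$ has $\phi_g(t)<t$. Then \eqref{eq:labels} and
\eqref{eq:invariant} give $U(t)\le h_g+\tau\le U^*(t)+2\tau$. So
$\Delta\le2\tau$ at all times. While a job waits at $q$, the label $h_q$ does not
change, so by \eqref{eq:labels} the server loses at most $2\tau$. In particular
every job is served. Lemma~\ref{lem:transfer} gives $W\le W^*+4\tau$, and
Theorem~\ref{thm:lower} gives the matching lower bound on $s$.
\end{proof}

For two queues no setup reduction is needed: alternating exhaustive service is
within $4\tau$ of the offline optimum on every input. We can also settle the
ordinary mean waiting time under the assumption on processing times used in
\cite{XG}.

\begin{cor}\label{cor:gamma}
Consider the unweighted mean waiting time on instances with
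$p_{\max}\le\gamma p_{\min}$. In every metric, the best competitive ratio of a
deterministic policy with factor $s$ is $\gamma$ if $s\ge k-1$, and is infinite
if $s<k-1$.
\end{cor}

\begin{proof}
The second claim follows from Theorem~\ref{thm:lower}. For the first, let there
be $n$ jobs, with waiting times $w_j^*$ in any offline schedule. By
Theorem~\ref{thm:det},
\[
\sum_jw_j\le\frac1{p_{\min}}\Big(\sum_jp_jw_j^*+4\tau P\Big)
\le\gamma\sum_jw_j^*+4\gamma\tau n .
\]
Conversely, let a deterministic policy have ratio $\rho$ and additive constant
$\beta$. Release a job of size $\gamma p$ at queue 1 at time $0$, and let $t$ be
the time at which the policy starts it. Release $N$ jobs of size $p$ there, at
times $t+1+ip$ for $0\le i<N$. Their total online waiting time is at least
$N(\gamma p-1)$. An offline schedule that serves the first job last has total
waiting time $t+1+Np$. Letting $N\to\infty$ gives $\gamma p-1\le\rho p+\beta$,
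and letting $p\to\infty$ gives $\rho\ge\gamma$.
\end{proof}

\section{Randomized Policies Based on Workloads}\label{sec:random}

An offline server can work for a long time without a setup in two ways. It can
sit at a queue where work keeps arriving, or it can use a backlog that it has
saved at one queue while clearing others. A random search finds queues of the
first kind. It does not help with the second kind, because the online server may
have processed that backlog long ago. We deal with saved backlogs first.

\subsection{Sweeps and Rounds}

Let $\F$ be a family of sets of queues, closed under taking subsets. An
\emph{$\F$-sweep} over a time interval $[u,v]$ is defined as follows. Give a set
$G$ the weight $x(G)=\sum_{i\in G}x_i(u)$. Choose $F_1,F_2,F_3\in\F$ in turn, each
of maximum weight among the members of $\F$ disjoint from the earlier ones. The
online server must make every queue of the \emph{swept set}
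$S=F_1\cup F_2\cup F_3$ empty at some time in $[u,v]$. It may do other work as
well. With $\theta=x(F_3)$, every $G\in\F$ satisfies
\begin{equation}\label{eq:greedy}
x(G\setminus S)\le\theta,\qquad x(S\setminus G)\ge x(S)-x(F_1)\ge2\theta .
\end{equation}

The next lemma shows that after sweeps at all scales, the whole lag is accounted
for by one queue. Its proof allows the offline schedule to preempt jobs.

\begin{lem}\label{lem:sweep}
For $l=1,\dots,L$, let the online server perform an $\F_l$-sweep over
$[u_l,v_l]$ with swept set $S_l$, where $v_{l+1}\le u_l$ for $l<L$ and
$v_1\le t$. Let $\{c\}=G_1\subseteq G_2\subseteq\dots\subseteq G_{L+1}$, where
$G_{L+1}$ is the set of all queues. Suppose that
\begin{enumerate}
\item[(i)] during $[u_l,t]$ the offline server serves only queues of $G_l$, for
$l\le L$;
\item[(ii)] $G_{l+1}\in\F_l$ for $l\le L$, and $S_l\in\F_{l+1}$ for $l<L$.
\end{enumerate}
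Then $\Delta(t)\le-d_c(t)\le x_c(t)$.
\end{lem}

\begin{proof}
Let $\theta_l$ be the value of $\theta$ in sweep $l$. Since $\F_L$ contains the
set of all queues, $\theta_L=0$.

For $i\notin G_l$, the lead $d_i$ is nondecreasing on $[u_l,t]$. By
\eqref{eq:basic} it is at least $-x_i(u_l)$ there, and it is nonnegative from
$v_l$ on if $i\in S_l$. The first inequality of \eqref{eq:greedy} therefore gives
\begin{equation}\label{eq:deficit}
\sum_{i\in G\setminus G_l}d_i^-(u)\le\theta_l
\qquad\text{for all }G\in\F_l\text{ and }u\in[v_l,t].
\end{equation}
Taking $G=G_{l+1}$ and $u=t$, and summing over $l$, we obtain
\begin{equation}\label{eq:negative}
\sum_{i\ne c}d_i^-(t)\le\sum_{l=1}^L\theta_l .
\end{equation}

Now let $l<L$ and $i\in S_l\setminus G_{l+1}$. During $[u_l,v_l]$ the online
server does at least $x_i(u_l)$ work at $i$, and the offline server does none.
Hence $d_i^+(v_l)-d_i^+(u_l)\ge x_i(u_l)-d_i^-(u_l)$. Sum this over $i$. Apply the
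second inequality of \eqref{eq:greedy} with $G=G_{l+1}$, and apply
\eqref{eq:deficit} to sweep $l+1$ with $G=S_l$ and $u=u_l$. This gives
\[
\sum_{i\in S_l\setminus G_{l+1}}\big(d_i^+(v_l)-d_i^+(u_l)\big)
\ge2\theta_l-\theta_{l+1}.
\]
Fix $i$, and consider the levels $l$ with $i\in S_l\setminus G_{l+1}$. Their
intervals do not overlap, and $d_i^+$ is nondecreasing from the start of the
earliest one until $t$. So their increments add up to at most $d_i^+(t)$, and
\begin{equation}\label{eq:positive}
\sum_{i\ne c}d_i^+(t)\ge\sum_{l=1}^{L-1}(2\theta_l-\theta_{l+1})
\ge\sum_{l=1}^L\theta_l .
\end{equation}
By \eqref{eq:negative} and \eqref{eq:positive}, $\sum_{i\ne c}d_i(t)\ge0$. The
lemma follows from \eqref{eq:basic}.
\end{proof}

Our randomized policies work in \emph{rounds}, each of which loses exactly the
same time $\omega$. Round $n$ ends at time $T_n$, with $T_0=0$, so
$U(T_n)=n\omega$. We write $\Delta_n=\Delta(T_n)$.

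\begin{lem}\label{lem:drift}
Let $D_n\ge\Delta_n$ be determined by the instance and the first $n$ rounds, and
let $B\ge0$ be a constant with $D_0\le B$. Suppose that $D_n\le D_{n-1}+\omega$
always, and that, given the first $n-1$ rounds,
\[
D_n\le\max\{B,\,D_{n-1}-\omega\}
\]
with probability at least $3/4$. Then $\E\Delta(t)\le B+\frac32\omega$ for every
fixed time $t$.
\end{lem}

\begin{proof}
Let $J_n=\lceil(D_n-B)^+/\omega\rceil$. For $j\ge1$ the hypotheses give
\[
\Pr(J_n\ge j)\le\tfrac14\Pr(J_{n-1}\ge j-1)+\tfrac34\Pr(J_{n-1}\ge j+1),
\]
so $\Pr(J_n\ge j)\le3^{-j}$ by induction on $n$. Let $n_0$ be the least integer
with $n_0\omega>U^*(t)+B$. It is not random. If $\Delta(t)>B+(j+1)\omega$ for an
integer $j\ge0$, then $U(t)>(n_0+j)\omega$ and so $T_{n_0+j}<t$. In that case
\[
D_{n_0+j}\ge\Delta_{n_0+j}\ge(n_0+j)\omega-U^*(t)>B+j\omega ,
\]
which has probability at most $3^{-j-1}$. Hence
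$\E\Delta(t)\le B+\omega+\omega\sum_{j\ge0}3^{-j-1}$.
\end{proof}

\subsection{Equal Setup Times}

Let all setup lengths equal $\tau$, and put
\[
L=\lceil\log_3k\rceil+1,\qquad M=\lfloor4H_k\rfloor,\qquad
\omega=(L+1+M)\,\tau/s .
\]
A \emph{visit} to a queue consists of a setup followed by service until the
queue is empty. If the server is already there, it idles for $\tau/s$ in place of
the setup. Each round of Algorithm~\ref{alg:rand} has $L+1+M$ visits, and so
loses exactly $\omega$.

\begin{algorithm}[ht]
For each level $l=0,\dots,L$, divide the rounds into consecutive blocks of $3^l$
rounds. At the start of a block, list the $\min\{3^l,k\}$ queues with the largest
workloads. Each round has two parts.
\begin{enumerate}
\item \emph{Sweep.} For $l=0,\dots,L$, visit the next queue on the list of level
$l$. If that list is used up, visit the current queue.
\item \emph{Search.} Let $t'$ be the present time. Call queue $i$ \emph{alive} at
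times before
\[
f_i=\min\{u\ge t':A_i(u)-X_i(t')\le u-t'\}.
\]
Draw a new uniformly random order of the queues. Make $M$ visits, each to the
first queue in this order that is still alive, or to the current queue if none
is alive.
\end{enumerate}
\caption{Sweep and Search}\label{alg:rand}
\end{algorithm}

The time $f_i$ is when a server devoted to queue $i$ from $t'$ on would first run
out of work. Whether it has been reached can be decided online. Level $L$ lists
all queues, so every job is served.

\begin{thm}\label{thm:equal}
Suppose that setups are equal and
$s\ge45(\lceil\log_3k\rceil+\lfloor4H_k\rfloor+2)$. On every instance,
Algorithm~\ref{alg:rand} satisfies
\[
\E\,W\le W^*+\tau/8 .
\]
Hence the randomized threshold for equal setups is $\Theta(\log k)$.
\end{thm}

\begin{proof}
The assumption says that $\omega\le\tau/45$. Fix an optimal offline schedule. To
avoid boundary cases, extend the rounds and blocks to negative times, when the
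system is empty. Thus $T_n=n\omega$ and $\Delta_n=0$ for $n\le0$. Define
\[
D_n=\max_{m\le n}\{\Delta_m-(n-m)\omega\}=\max\{\Delta_n,\,D_{n-1}-\omega\}.
\]
Then $D_0=0$ and $\Delta_n\le D_n\le D_{n-1}+\omega$. Call round $n\ge1$
\emph{tight} if $D_n=\Delta_n$, or equivalently if
\begin{equation}\label{eq:tight}
U^*(T_n)-U^*(T_m)\le2(n-m)\omega\qquad\text{for all }m\le n .
\end{equation}
In any other round, $D_n=D_{n-1}-\omega$.

\emph{Step 1: the sweeps in a tight round.} Let round $n$ be tight, and let its
search start at $t'$. For $l\ge1$, let $\F_l$ consist of the sets of at most
$3^{l-1}$ queues. A block of level $l$ performs an $\F_l$-sweep, which is
complete before the search in its last round. Take the last block of level 1
that ends by round $n$. Then, for $l=1,\dots,L-1$, take the last block of level
$l+1$ that ends by the start of the block taken at level $l$. Write
$u_l=T_{n-a_l}$ for the start of the block taken at level $l$. Since $n-a_l$ is a
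multiple of $3^l$, we have $a_1\le5$ and $a_{l+1}\le a_l+2\cdot3^l+3^{l+1}$.
Hence $a_l<\frac52\,3^l$.

Let $c$ be the queue that the offline server has served most recently by time
$T_n$, or queue 1 if it has served none. For $l\le L$, let $G_l$ be the set of
queues it serves in $[u_l,T_n]$, or $\{c\}$ if that set is empty. These sets are
nested and contain $c$. For $l<L$, by \eqref{eq:tight}, the offline server loses
at most
\[
2a_{l+1}\omega<45\cdot3^{l-1}\omega\le3^{l-1}\tau
\]
in $[u_{l+1},T_n]$. Therefore $|G_{l+1}|\le3^{l-1}$. Since $L\ge2$, this gives
$G_1=G_2=\{c\}$. Also $k\le3^{L-1}$ and $|S_l|\le3^l$. So Lemma~\ref{lem:sweep}
applies at both $t'$ and $T_n$, and
\begin{equation}\label{eq:onequeue}
\Delta(t')\le-d_c(t'),\qquad\Delta_n\le x_c(T_n).
\end{equation}

\emph{Step 2: the search.} Call a round \emph{successful} if no queue is alive at
its end. Given the history up to $t'$, the times $f_i$ are fixed by the instance
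and do not depend on the new order. Call a queue a \emph{record} if its $f_i$ is
strictly larger than those of all earlier queues in the order. Position $j$
holds a record with probability at most $1/j$, so the expected number of records
is at most $H_k$.

At any time, the first alive queue is a record. If a visit to $i$ ends at time
$u$, then $A_i(u)-X_i(t')=X_i(u)-X_i(t')\le u-t'$, so $i$ is no longer alive. An
unsuccessful round therefore has at least $M+1$ records. By Markov's inequality,
every round is successful with conditional probability at least $3/4$.

Suppose round $n$ is tight and successful. Then $f_c\le T_n$, and the offline
server serves only $c$ in $[t',T_n]$. Thus
\[
Y_c(t')+(f_c-t')-\big(U^*(f_c)-U^*(t')\big)=Y_c(f_c)\le A_c(f_c)
\le X_c(t')+(f_c-t').
\]
With \eqref{eq:onequeue}, this gives
$\Delta(t')\le-d_c(t')\le U^*(T_n)-U^*(t')$. Consequently
\[
D_n=\Delta_n\le U(T_n)-U(t')\le\omega .
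\]
So every successful round, tight or not, has
$D_n\le\max\{\omega,D_{n-1}-\omega\}$. Lemma~\ref{lem:drift} yields
$\E\Delta(t)\le\frac52\omega$ for all $t$.

\emph{Step 3: the lag during lost time.} Let $P_n$ be the work done online in
round $n$. Level 0 empties a queue of largest workload at the start of each
round. By \eqref{eq:onequeue}, $D_n^+\le P_{n+1}$ for every tight $n$. Moreover,
\[
(D_n^+)^2-(D_{n-1}^+)^2\le2D_n^+(D_n^+-D_{n-1}^+)\le
\begin{cases}
2\omega D_n^+&\text{if $n$ is tight,}\\
-2\omega D_n^+&\text{otherwise.}
\end{cases}
\]
Summing from $n=1$, and using $D_0=0$, shows that the sum of $D_n^+$ over the
rounds that are not tight is at most its sum over the tight rounds. Hence
$\sum_{n\ge1}D_n^+\le2P$. The lag decreases only during online service, and at
rate at most one. So $\Delta(t)\le D_n^++P_n$ throughout round $n$, and the
second integral in \eqref{eq:transfer} is at most
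$\omega\sum_n(D_n^++P_n)\le3\omega P$.

Lemma~\ref{lem:transfer} now gives $\E\,W-W^*\le\frac{11}2\omega<\tau/8$. The
lower bound $H_{k-1}$ on the threshold is in Theorem~\ref{thm:lower}.
\end{proof}

We have not optimized the constant, and the factor in Theorem~\ref{thm:equal} is
smaller than $k-1$ only for large $k$.

\subsection{Sequence-Dependent Setup Times}

A metric is an \emph{ultrametric} if
$\tau(a,c)\le\max\{\tau(a,b),\tau(b,c)\}$ for all $a,b,c$. This is the case for
nested product families with major and minor setups. We say that a metric has
\emph{stretch} $\kappa$ if there is a finitely supported random ultrametric
$\tilde\tau$ with $\tilde\tau(a,b)\ge\tau(a,b)$ and
$\E\tilde\tau(a,b)\le\kappa\,\tau(a,b)$ for all $a,b$. Ultrametrics have stretch
1, and every $k$-point metric has stretch $O(\log k)$ \cite{FRT}.

\begin{thm}\label{thm:metric}
There is an absolute constant $C$ with the following property. If the setup
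metric has stretch $\kappa$ and $s\ge C\kappa\log(k\Lambda)$, then some
randomized online policy satisfies $\E\,W\le W^*+\beta$ on every instance, where
$\beta$ depends only on the metric. In particular, a factor of order
$\log k\,\log(k\Lambda)$ suffices in every metric.
\end{thm}

\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

This policy solves offline problems exactly, and we make no claim about its
running time. The graph metrics in Fact~\ref{fact:evader} have $\Lambda\le k$, so
the order $\log^2k$ is optimal for them. Table~\ref{tab:results} collects the
thresholds. By the first calculation in Corollary~\ref{cor:gamma}, both
randomized policies are also $\gamma$-competitive for the unweighted mean
waiting time when $p_{\max}\le\gamma p_{\min}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setup times & Deterministic & Randomized\\
\hline\hline
Equal & $k-1$ & $\Theta(\log k)$\\ \hline
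Any ultrametric with $\Lambda\le k^{O(1)}$ & $k-1$ & $\Theta(\log k)$\\ \hline
Worst metric with $\Lambda\le k^{O(1)}$ & $k-1$ & $\Theta(\log^2k)$\\ \hline
Any metric & $k-1$ & $\Omega(\log k)$ and $O(\log k\,\log(k\Lambda))$\\ \hline
\end{tabular}
\caption{Thresholds for the Reduction Factor}\label{tab:results}
\end{table}

\section{Concluding Remarks and Future Work}\label{sec:end}

We have measured the value of knowing the future in a polling system in terms of
setup reduction. With too little reduction, no online policy has a finite
competitive ratio for the weighted mean waiting time. With enough, the offline
optimum is matched up to an additive constant. The upper bounds hold for each
instance, so they also hold for any random input that is independent of the
policy's own random choices. For equal setups, cyclic exhaustive service attains
the best threshold of any deterministic policy, and randomization lowers the
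threshold exponentially.

Several questions remain. We do not know whether the randomized threshold for
equal setups is exactly $H_{k-1}$, or whether the dependence on $\Lambda$ in
Theorem~\ref{thm:metric} is necessary. Our lower-bound instances contain long
periods of overload, and smaller factors may suffice when overload is limited.
Finally, it is open how far preemption can improve the ratio $\gamma$ in
Corollary~\ref{cor:gamma}.

\appendix

\section{Proof for Theorem \ref{thm:metric}}\label{app:metric}

In a general metric, a short sweep is useful only if it is made near the offline
server. We use a task system algorithm to choose a \emph{guide}, which is always
the position of some good offline schedule, and we sweep around the guide.

In a metrical task system, a vector of nonnegative costs on the points is
revealed at each step. The algorithm then moves to a point. It pays the distance
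moved (movement cost) and the cost of that point (service cost). We use the
following result.

\begin{fact}[Coester and Lee \cite{CL}]\label{fact:CL}
There is an absolute constant $C_0$ such that every $k$-point ultrametric has a
randomized online task system algorithm and a constant $\beta_0$ with the
following property. For every starting point and every fixed task sequence of
optimal total cost $\opt$, the expected service cost is at most
$C_0\,\opt+\beta_0$, and the expected movement cost is at most
$C_0(\log k)\,\opt+\beta_0$.
\end{fact}

\subsection*{The Work Function}

Consider schedules $\pi$ on $[0,t]$ that have full-length setups and may preempt
jobs. Let $c^\pi(t)$ be the destination of the last setup started by time $t$, or
queue 1 if there is none. Let $K^\pi(t)$ be the idle time in $[0,t]$ plus the
total length of the setups started by $t$. The lost time $U^\pi$ satisfies
$U^\pi\le K^\pi\le U^\pi+\tau$. For $u\le t$, the positions $c^\pi(v)$ with
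$u\le v\le t$ form a walk of length at most $K^\pi(t)-K^\pi(u)$. This walk
contains every queue that $\pi$ serves during $[u,t]$. Define
\[
\Omega_t(q)=\min_\pi\Big\{K^\pi(t)+\tfrac12\tau(c^\pi(t),q)\Big\},\qquad
\Om_t=\min_q\Omega_t(q).
\]
The minimum is attained. Indeed, there are finitely many possible sequences of
setups, and for each one the largest amount of work that can be done is a
continuous function of their starting times, which range over a compact set.

The function $\Omega_t$ is known at time $t$. It is nondecreasing in $t$, by
restricting a minimizer to a shorter interval. It grows at rate at most one, by
extending a minimizer with no new setup. It also satisfies
\begin{equation}\label{eq:lip}
|\Omega_t(a)-\Omega_t(b)|\le\tfrac12\tau(a,b),\qquad
t-P\le\Om_t\le U^*(t)+\tau .
\end{equation}

Call $q$ \emph{active} at $t$ if some minimizer $\pi$ for $\Omega_t(q)$ has
$c^\pi(t)=q$. Such a $\pi$ is a \emph{witness} for $q$. For $u\le t$ we have
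$\Omega_u(q)\le K^\pi(u)+\frac12(K^\pi(t)-K^\pi(u))$ and $\Omega_t(q)=K^\pi(t)$. So
a witness satisfies
\begin{equation}\label{eq:witness}
K^\pi(t)-K^\pi(u)\le2\big(\Omega_t(q)-\Omega_u(q)\big).
\end{equation}
For an arbitrary queue $q$, let $\pi$ be a minimizer and $q'=c^\pi(t)$. Then
$\Omega_t(q')\le K^\pi(t)=\Omega_t(q)-\frac12\tau(q',q)\le\Omega_t(q')$. Thus
every $q$ has an active queue $q'$ with
\begin{equation}\label{eq:support}
\Omega_t(q)=\Omega_t(q')+\tfrac12\tau(q',q).
\end{equation}
In particular, a queue minimizing $\Omega_t$ is active.

\subsection*{The Policy}

Let $R_l=4^{l-2}\delta$, and let $L$ be the least positive integer with
$36R_L\ge k\tau$. Then $L=O(\log(k\Lambda))$ and $R_L\le k\tau/8$. Let $\F_l(z)$
consist of the sets of queues contained in a closed walk through $z$ of length at
most $36R_l$. The family $\F_L(z)$ contains the set of all queues. A
\emph{level-$l$ sweep at $z$} is an $\F_l(z)$-sweep, performed by following
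three such walks and emptying each queue on them. Its setups have total length at
most $108R_l$.

The policy works in rounds of lost time $\omega\ge20k\tau$, where $\omega$ is
fixed below. We take $C$ large enough that $s\ge1$. Consider round $n$, and put
$t_m=T_{n-1}+m\delta$ for $m\ge0$.

\emph{The guide.} Let $z_0$ be the active queue of least index at $t_0$. Draw a
new random ultrametric $\tilde\tau$ as in the definition of stretch. The relation
$\tilde\tau(a,b)\le R_l$ is an equivalence. Fix a representative of each class,
and let $\nu_l(q)$ be the representative of the class of $q$. Then $\nu_1(q)=q$,
and the ultrametric inequality gives
\begin{equation}\label{eq:rep}
\tau(\nu_l(a),\nu_l(b))\le\tilde\tau(a,b).
\end{equation}
At time $t_m$, $m\ge1$, present the following task to a new copy of the
algorithm of Fact~\ref{fact:CL}, run on $\tilde\tau$ from $z_0$ for the duration
of the round. A queue $q$ that is active at $t_m$ has cost
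\[
g_m(q)=\frac1L\sum_{l=1}^L
\Big(\Omega_{t_m}(\nu_l(q))-\Omega_{t_{m-1}}(\nu_l(q))\Big)\in[0,\delta].
\]
Every other queue costs twice the diameter of $\tilde\tau$. The guide $z_m$ is
the algorithm's position if that is active, and any active queue otherwise. Over
a prefix of the tasks, put
\[
\Ser=\sum_mg_m(z_m),\qquad\Mov=\sum_m\tilde\tau(z_{m-1},z_m).
\]
Then $\Ser$ is at most the algorithm's service cost, and $\Mov$ is at most the sum
of its two costs. Therefore, given $\tilde\tau$, for any fixed prefix with
optimal cost $\opt$,
\begin{equation}\label{eq:guide}
\E[\Mov+L\cdot\Ser]\le C_1\log(k\Lambda)\,\opt+\beta' .
\end{equation}
Here $C_1$ is absolute, and $\beta'$ depends only on the metric because
$\tilde\tau$ takes finitely many values. We set $\omega=\max\{20k\tau,\beta'\}$.

\emph{Orders.} An \emph{order of level $l$} issued at $t_m$ tells the server to
go to $z_m$ and perform sweeps there at levels $l,l-1,\dots,1$, in this sequence.
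An order of level $L$ is issued at $t_0$. For $m\ge1$, level $l$ is \emph{due} at
$t_m$ if
\[
\nu_l(z_m)\ne\nu_l(z_{m-1})\qquad\text{or}\qquad
\Omega_{t_m}(\nu_l(z_m))-\Omega_{t_j}(\nu_l(z_m))\ge R_l ,
\]
where $t_j$ is the last earlier time at which an order of level at least $l$ was
issued. If any level is due, one order is issued, of the highest due level.

\emph{The server.} The server carries out the orders in the sequence issued,
after finishing any job in progress. Every move of the guide makes level 1 due.
So when no order is pending the server is at the guide. It then serves that
queue, and we say that it \emph{waits} if the queue is empty. The round ends when
its lost time reaches $\omega$. If the next setup would exceed this amount, the
server instead idles for the remainder, which does not count as waiting.
Unfinished orders are discarded.

\subsection*{Analysis}

The first lemma shows that the server waits only when it is not far behind any
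offline schedule.

\begin{lem}\label{lem:wait}
If the server waits at time $u$, then $U(u)\le\Om_u+2\tau$.
\end{lem}

\begin{proof}
Let $t_m\le u<t_{m+1}$. Take a witness $\pi$ for $z_m$ at $t_m$, and extend it to
time $u$ without further service. We apply Lemma~\ref{lem:sweep} at time $u$,
with $\pi$ as the offline schedule and with the most recent sweep of each level.
All these sweeps are complete, and they took place in decreasing order of level.

Let the sweep of level $l$ have been ordered at $t_{j_l}$, so that
$j_L\le\dots\le j_1\le m$. Level $l$ has not been due since then. Hence
$z_{j_l},\dots,z_m$ have the same representative $\nu$ at level $l$. These queues
and $\nu$ are within distance $R_l$ of one another, and
$\Omega_{t_m}(\nu)-\Omega_{t_{j_l}}(\nu)<R_l$. By \eqref{eq:lip},
\[
\Omega_{t_m}(z_m)-\Omega_{t_{j_l}}(z_m)<2R_l .
\]
By \eqref{eq:witness}, the walk of $\pi$ during $[t_{j_l},t_m]$ has length less
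than $4R_l$. Let $G_l$ be its set of queues. These sets are nested and satisfy
condition (i) of Lemma~\ref{lem:sweep}. Since $4R_1=\delta$, we have
$G_1=\{z_m\}$.

For $l<L$, the set $G_{l+1}$ lies on a closed walk through $z_{j_l}$ of length at
most $2R_l+8R_{l+1}=34R_l$. The swept set $S_l$ lies on a closed walk through
$z_{j_{l+1}}$ of length at most $2R_{l+1}+108R_l=29R_{l+1}$. So condition (ii)
holds with $\F_l=\F_l(z_{j_l})$. Queue $z_m$ is empty at time $u$, and
Lemma~\ref{lem:sweep} gives
\[
U(u)\le U^\pi(u)\le\Omega_{t_m}(z_m)+\delta\le\Om_u+\tfrac12\tau+\delta .
\qedhere
\]
\end{proof}

The second lemma bounds the setups that the orders require. Let $m^*$ be the
largest $m$ with $\Om_{t_m}\le\Om_{t_0}+2\omega$. It is finite by \eqref{eq:lip},
and it is determined by the instance and $T_{n-1}$. For the analysis, continue
the guide and the issuing of orders until $t_{m^*}$, even if the round ends
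earlier.

\begin{lem}\label{lem:orders}
Let $C$ be a sufficiently large absolute constant. Given the first $n-1$ rounds,
with probability at least $3/4$ the orders issued at $t_0,\dots,t_{m^*}$ require
setups of total length less than $s\omega$.
\end{lem}

\begin{proof}
The sweeps in an order of level $l$ have total length at most
$108\cdot\frac43R_l=144R_l$. The first order, including the move to $z_0$, thus
has length at most $19k\tau$. The later moves to the guide have total length at
most $\Mov$.

Consider an order of level $l$ at $t_m$, $m\ge1$. If
$\nu_l(z_m)\ne\nu_l(z_{m-1})$, then $R_l<\tilde\tau(z_{m-1},z_m)$. Otherwise the
representative at level $l$ has not changed since the time $t_j$ of the previous
order of level at least $l$, and
\[
R_l\le\sum_{i=j+1}^m
\Big(\Omega_{t_i}(\nu_l(z_i))-\Omega_{t_{i-1}}(\nu_l(z_i))\Big).
\]
These are nonnegative terms of $L\cdot\Ser$, and no term is used by two orders.
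So the total length of all the orders is at most
\begin{equation}\label{eq:length}
19k\tau+145(\Mov+L\cdot\Ser).
\end{equation}

It remains to bound the optimal cost of the first $m^*$ tasks. Let $q_{m^*}$
minimize $\Omega_{t_{m^*}}$. Working backwards, let $q_{i-1}$ be the active queue
given by \eqref{eq:support} for $q_i$ at time $t_{i-1}$. This path does not depend
on $\tilde\tau$. Since
\[
\Omega_{t_i}(q_i)\ge\Omega_{t_{i-1}}(q_i)
=\Omega_{t_{i-1}}(q_{i-1})+\tfrac12\tau(q_{i-1},q_i),
\]
it has length at most $4\omega$. Its length $\lambda$ under $\tilde\tau$ therefore
satisfies $\E\lambda\le4\kappa\omega$. For each $l$, \eqref{eq:lip} and
\eqref{eq:rep} give
\begin{align*}
\sum_{i=1}^{m^*}\Big(\Omega_{t_i}(\nu_l(q_i))-\Omega_{t_{i-1}}(\nu_l(q_i))\Big)
&\le\Omega_{t_{m^*}}(\nu_l(q_{m^*}))-\Omega_{t_0}(\nu_l(q_0))+\tfrac12\lambda\\
&\le2\omega+\tfrac12\tau+\tfrac12\lambda .
\end{align*}
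Averaging over $l$ gives the same bound for the service cost of the path. Its
movement cost from $z_0$ is at most $\tilde\tau(z_0,q_0)+\lambda$. Hence
\[
\E\,\opt\le\kappa\tau+6\kappa\omega+2\omega+\tfrac12\tau\le10\kappa\omega .
\]
By \eqref{eq:guide} and the choice of $\omega$, the expectation of
\eqref{eq:length} is $O(\kappa\log(k\Lambda))\,\omega$, with an absolute implied
constant. Markov's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Put $D_n=n\omega-\Om_{T_n}+\tau$ and $B=\omega+3\tau$. By \eqref{eq:lip},
$D_n\ge\Delta_n$. Also $D_0=\tau$ and $D_n\le D_{n-1}+\omega$.

If the server waits at some time $u$ in round $n$, then
$n\omega\le U(u)+\omega$, and Lemma~\ref{lem:wait} gives $D_n\le B$. If it never
waits, the round can end only because the orders issued during it have total
length at least $s\omega$. On the event of Lemma~\ref{lem:orders}, this forces
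$T_n\ge t_{m^*+1}$. Then $\Om$ increases by more than $2\omega$ during the round,
and $D_n\le D_{n-1}-\omega$. So Lemma~\ref{lem:drift} applies, and
$\E\Delta(t)\le\frac52\omega+3\tau$ for all $t$.

The first order of a round loses at most $19k\tau/s<\omega$, so it is always
completed. By the end of its level-$L$ sweep, every job present at the start of
the round has been served. Thus the server loses at most $2\omega$ while any one
job waits. Lemma~\ref{lem:transfer} gives
\[
\E\,W\le W^*+\tfrac92\omega+3\tau\le W^*+5\omega ,
\]
and $\omega$ depends only on the metric.
\end{proof}

\end{document}
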